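# On the Geometric Rank of Tractable Relaxations and Stable Sets in Graphs of Small Chromatic Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *geometric rank* of a relaxation of the stable set polytope is the least $p$ for which the $\ell_p$-norm attains its maximum at an integral point. For graphs on $n$ vertices, Brieden and Gritzmann achieved rank at most $\log n$ with polynomial-time separation and, under a complexity assumption, excluded rank $O(\sqrt{\log\log n})$. We show that their upper bound is nearly optimal. Unless $\mathbb{NP}$ has deterministic quasi-polynomial-time algorithms, rank $(\log n)^{1-\epsilon}$ cannot be achieved for any $\epsilon>0$. Under a slightly stronger assumption, neither can rank $(\log n)/2^{c\sqrt{\log\log n}}$, for an absolute constant $c$.

The underlying reduction gives an almost exponential hardness gap for graph coloring. Under the first assumption, no polynomial-time algorithm distinguishes graphs of chromatic number $(\log n)^{O_\epsilon(\log\log\log n)}$ from graphs whose stable sets contain at most a fraction $2^{-(\log n)^{1-\epsilon}}$ of the vertices. The proof rests on a linearity test over the integers modulo a power of two.

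## 1 Introduction and main results

Let $G$ be a graph on $n$ vertices, with stability number $\alpha(G)$, chromatic number $\chi(G)$ and stable set polytope $P_{\mathcal S}(G)$. Following Brieden and Gritzmann [BG03], we call a polytope $P$ a *standard relaxation* if

$$P\cap\{0,1\}^n\subset P_{\mathcal S}(G)\subset P\subset[0,1]^n .$$

Its *geometric rank* $g(P)$ is the least $p\in[1,\infty]$ such that some integral point maximizes $\|x\|_p$ over $P$. A *$\rho$-relaxation* assigns to every graph $G$ a standard relaxation $P(G)$ with $g(P(G))\le\rho(n)$. All logarithms are binary unless written $\ln$.

A central question of [BG03] is how small $\rho$ can be if the separation problem for $P(G)$ is to be solvable in polynomial time. It is shown there that $\rho(n)=1+\log(n/k)$ is possible for every fixed $k$. It is also shown that $\rho(n)=O(\sqrt{\log\log n})$ is impossible, unless $\mathbb{NP}$ has randomized algorithms of slightly superpolynomial expected running time. These bounds are exponentially far apart.

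The lower bound comes from the observation that rank $p$ yields an $n^{1-1/p}$-approximation of $\alpha(G)$. Both $\alpha$ and $\chi$ are hard to approximate within $n^{1-\epsilon}$; see [Hås99], [FK98], [Zuc07]. Building on [Kho01], Khot and Ponnuswami [KP06] raised this factor to $n/2^{(\log n)^{3/4+\epsilon}}$, assuming that $\mathbb{NP}$ has no randomized quasi-polynomial-time algorithms. Inserted into the argument of [BG03], their theorem excludes rank $(\log n)^{1/4-\epsilon}$.

These approximation ratios say nothing about graphs of very small chromatic number, and those are the graphs we need. For a constant number of colors, strong constant gaps are known. Huang [Hua13] separates $K$ from $2^{\Omega(K^{1/3})}$ colors for large fixed $K$. The recent preprint [Ope26] separates $\chi(G)\le3$ from $\alpha(G)<\delta n$ for every fixed $\delta\in\,]0,1/3[$. Our main result lets the number of colors grow slowly and obtains a gap that is not far from a power of $n$.

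**Theorem 1.1.** *For every $\epsilon\in\,]0,1[$ there are a constant $c$ and a deterministic algorithm with the following properties. Given a 3-CNF formula $\varphi$ of sufficiently large size $N$, it runs in time $2^{(\log N)^c}$ and outputs a graph $G$, on $n$ vertices say, such that*

1. *if $\varphi$ is satisfiable, then $\chi(G)\le(\log n)^{c\log\log\log n}$;*
2. *if $\varphi$ is unsatisfiable, then $\alpha(G)\le n\,2^{-(\log n)^{1-\epsilon}}$.*

Write $\mathbb{QP}=\mathbb{DTIME}(2^{(\log N)^{O(1)}})$. The following consequence is immediate.

**Corollary 1.2.** *Let $\epsilon$ and $c$ be as above. Unless $\mathbb{NP}\subset\mathbb{QP}$, no polynomial-time algorithm colors all graphs of chromatic number at most $(\log n)^{c\log\log\log n}$ with fewer than $2^{(\log n)^{1-\epsilon}}$ colors, even for large $n$ only.*

The same reduction determines the best tractable geometric rank up to a factor $(\log n)^{o(1)}$. It applies already to the *membership problem*: given $G$ and a rational point $x$, decide whether $x\in P(G)$.

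**Theorem 1.3.** *Unless $\mathbb{NP}\subset\mathbb{QP}$, there is no $\epsilon>0$ for which a $(\log n)^{1-\epsilon}$-relaxation has a polynomial-time membership or separation algorithm. Further, there is an absolute constant $c$ such that, unless $\mathbb{NP}\subset\mathbb{DTIME}(2^{(\log N)^{O(\log\log N)}})$, no $\rho$-relaxation with*

$$\rho(n)\le\frac{\log n}{2^{c\sqrt{\log\log n}}}\qquad\text{for all large } n$$

*has such an algorithm.*

Thus the elementary relaxation of [BG03] is nearly best possible, whether its competitors are built from linear programs, semidefinite programs or anything else. We do not remove the remaining factor $2^{O(\sqrt{\log\log n})}$.

The framework of the proof is familiar. As in [Kho01] and [KP06], we start from almost satisfiable linear equations and encode their solutions by tables of linear forms. We apply a hypergraph linearity test of the kind studied in [ST00], [HW03], [ST06], and pass to a conflict graph as in [FGL+96].

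Over $\mathbb F_2$ this approach meets a known obstacle. A quadratic form of high rank is far from linear, yet it is linear on a random $f$-dimensional subspace with probability $2^{-O(f^2)}$; see [ST00], [ST06]. Our new step is to work over $\mathbb Z_Q$ with $Q=2^m$. There, a polynomial of degree at most $Q/2$ is affine on each coset of the subgroup of elements of order at most two. Low-degree polynomials still pass the test, but they can now be decoded to solutions modulo 2. Theorem 3.2 is a robust form of this fact. Its loss in the exponent is only $2^{O(Q)}$, and it needs no inverse theorem for higher Gowers norms.

Section 2 prepares the linear equations and Section 3 proves the analytic inequality. Section 4 constructs the graphs, and Section 5 derives Theorems 1.1 and 1.3.

## 2 Linear equations modulo a power of two

We need systems that are either almost satisfiable modulo $Q$ or far from satisfiable modulo 2. This section is a variant of the construction in [KP06] for $\mathbb F_2$, and its ingredients are standard. We give the proofs because we need both the change of ring and a covering property in the sense of [FK98].

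A *projection game* consists of a bipartite multigraph, a set of labels for each vertex, and for each edge $e$ a map $\pi_e$ from the labels of its left end to those of its right end. Its *value* is the largest fraction of edges whose maps are respected by one labeling. We use parallel repetition [Raz98], [Rao11] in the form of [DS14, Corollary 1.2]: if a projection game has value at most $1-\gamma$, then its $j$-fold repetition has value at most

$$(1-\gamma^2/16)^j. \tag{1}$$

**Lemma 2.1.** *From a 3-CNF formula $\varphi$ of size $N$ one can compute in time $2^{O(\log^2N)}$ a list of linear equations with integer coefficients such that the following holds.*

1. *If $\varphi$ is satisfiable, some random integer assignment satisfies each equation with probability at least $1-1/N$.*
2. *Otherwise, every assignment in a finite field of characteristic 2 violates at least $1/8$ of the equations.*

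*Proof.* The PCP theorem [ALM+98] and $O(\log N)$ repetitions give a projection game of size $2^{O(\log^2N)}$. Its value is 1 if $\varphi$ is satisfiable and at most $1/(4N)$ otherwise. Let $t$ be its number of edges, and let $I$ be the set of pairs $(e,a)$ of an edge and a label of its left end. Take a set $\Theta$ whose size is a power of two between $Nt$ and $2Nt$.

The unknowns are $\zeta_{\iota,\theta}$ for $\iota\in I$ and $\theta\in\Theta$. Put $\zeta_\iota=\sum_\theta\zeta_{\iota,\theta}$. In the manner of [ABSS97], consider the conditions

$$\begin{aligned}
&\textstyle\sum_a\zeta_{(e,a)}=1 &&\text{for all } e,\\
&\zeta_{(e,a)}=\zeta_{(e',a)} &&\text{for all } a, \text{ if } e,e' \text{ have the same left end},\\
&\textstyle\sum_{\pi_e(a)=b}\zeta_{(e,a)}=\sum_{\pi_{e'}(a)=b}\zeta_{(e',a)} &&\text{for all } b, \text{ if } e,e' \text{ have the same right end}.
\end{aligned}$$

Write them as $\psi(\zeta)=0$, where $\psi$ is a vector of affine forms. Let $h:I\to\Theta$ range over an explicit family of polynomial size whose values are uniform and pairwise independent. Let $v_h(\zeta)$ be the concatenation of $\psi(\zeta)$ and $(\zeta_{\iota,h(\iota)})_{\iota\in I}$.

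By [AGHP92] there is an explicit list of polynomially many 0-1-vectors $\mu$ such that each nonzero $v$ over $\mathbb F_2$ has $\mu^Tv\ne0$ for at least $1/4$ of them. The same holds over extension fields, as one sees by applying an $\mathbb F_2$-linear functional. Our equations are $\mu^Tv_h(\zeta)=0$, for all $\mu$ and $h$.

A perfect labeling selects $t$ elements of $I$. Choose $\theta$ uniformly, set $\zeta_{\iota,\theta}=1$ for the selected $\iota$, and set all other unknowns to 0. Then $v_h(\zeta)=0$ unless $h(\iota)=\theta$ for a selected $\iota$. For each $h$ this has probability at most $t/|\Theta|\le1/N$.

Now let $\varphi$ be unsatisfiable. It suffices to show that $v_h(\zeta)\neq0$ for at least half of all $h$, so we may assume $\psi(\zeta)=0$. Let $W$ be the number of $\iota$ with $\zeta_\iota\ne0$. Give each right vertex a label $b$ for which the sum in the third condition is nonzero. Such a label exists by the first condition. Give each left vertex a uniformly random label $a$ with $\zeta_{(e,a)}\ne0$. An edge with $w$ such labels is respected with probability at least $1/w$. By convexity the game has value at least $t/W$, whence $W\ge4Nt\ge2|\Theta|$.

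The number of $\iota$ with $\zeta_{\iota,h(\iota)}\ne0$ is therefore a sum of pairwise independent indicators with mean at least 2. By Chebyshev's inequality it vanishes with probability at most $1/2$. □

The next lemma is a simple version of the multilinearity test of [BFL91], [FGL+96]. For $Z:\mathbb F_q^\ell\to\mathbb F_q$, let $\operatorname{bad}(Z)$ be the sum, over the $\ell$ coordinate directions, of the fraction of lines in that direction on which $Z$ is not affine.

**Lemma 2.2.** *If $q\ge100\ell$ and $\operatorname{bad}(Z)\le\frac1{20}(1-1/q)^\ell$, then $Z$ agrees with a multilinear polynomial on at least $9/10$ of all points. In particular, $\operatorname{bad}(Z)\le1/25$ suffices.*

*Proof.* We use induction, the case $\ell=0$ being trivial. Fixing the last coordinate gives $q$ slices, whose values of $\operatorname{bad}$ have mean at most $\operatorname{bad}(Z)$. The two smallest values are thus at most $\operatorname{bad}(Z)\,q/(q-1)$. Apply the induction hypothesis to these two slices and interpolate linearly to obtain a multilinear polynomial $Z^*$. It differs from $Z$ on a set $E$ of density $\Delta\le\frac1{10}+\frac1{10}+\frac1{20}<\frac12$.

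Join two independent uniform points by changing one coordinate at a time. On a line where $Z$ is affine, $Z-Z^*$ vanishes identically or at no more than one point. A step along such a line enters or leaves $E$ with probability at most $2/q$. Hence

$$\Delta\le2\Delta(1-\Delta)\le\operatorname{bad}(Z)+2\ell/q\le1/10. \qquad\square$$

**Theorem 2.3.** *Let $\varphi$ be a 3-CNF formula of sufficiently large size $N$, and let $Q$ be a power of two with $2\le Q\le\log N$. In time $2^{O(\log^3N)}$ one can compute a list $\mathcal E$ of at most $2^{\log^3N}$ equations over $\mathbb Z_Q$, each of the form $\pm z_u\pm z_v\pm z_w=b$ with three distinct variables, such that the following holds.*

1. *If $\varphi$ is satisfiable, some random assignment in $\mathbb Z_Q$ satisfies each equation with probability at least $1-1/N$.*
2. *Otherwise, every assignment in $\mathbb F_2$ violates, modulo 2, at least a fraction $\sigma=(\log N)^{-8}$ of the equations.*

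*Proof.* We express the sum-check protocol [LFKN92] by linear equations. Index the unknowns of Lemma 2.1 by $\{0,1\}^\ell$, where $\ell=O(\log^2N)$, and write its $j$th equation as $\sum_yw_j(y)\zeta(y)=b_j$. A tilde denotes multilinear extension.

Choose $q=2^r$ between $100\ell$ and $200\ell$. Let $\phi$ be a monic integer polynomial of degree $r$ that is irreducible modulo 2, and put $R=\mathbb Z_Q[\xi]/(\phi)$. Then $R/2R=\mathbb F_q$. The set $T$ of polynomials of degree less than $r$ with coefficients 0 and 1 is a system of representatives for $\mathbb F_q$. Since 2 is nilpotent, distinct elements of $T$ differ by a unit. In particular, the quadratic Lagrange polynomials $L_0,L_1,L_\xi$ for the nodes $0,1,\xi$ exist over $R$.

Introduce $R$-valued unknowns $Z(x)$ for $x\in T^\ell$, and $S_j(x)$ for $x\in T^i$ with $0\le i\le\ell$. Let $x^{i,u}$ be $x$ with its $i$th coordinate replaced by $u$. For each $j$ and $x\in T^\ell$, form the *bundle* of the following equations, where $1\le i\le\ell$ and $u\in T$:

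$$\begin{aligned}
Z(x^{i,u})&=(1-u)Z(x^{i,0})+uZ(x^{i,1}),\\
S_j(x_{<i})&=S_j(x_{<i},0)+S_j(x_{<i},1),\\
S_j(x_{<i},u)&=\textstyle\sum_{a\in\{0,1,\xi\}}L_a(u)S_j(x_{<i},a),\\
S_j(x)&=\tilde w_j(x)Z(x),\\
S_j(\emptyset)&=b_j .
\end{aligned}$$

For an assignment $\zeta$, put

$$S_j^*(x_1,\dots,x_i)=\sum_{y\in\{0,1\}^{\ell-i}}(\tilde w_j\tilde\zeta)(x_1,\dots,x_i,y).$$

Then $Z=\tilde\zeta$ and $S_j=S_j^*$ satisfy the bundle $(j,x)$ whenever $\zeta$ satisfies equation $j$.

Let $\varphi$ be unsatisfiable. We claim that every assignment in $\mathbb F_q$ violates at least a fraction $1/(25\ell)$ of the bundles, read modulo 2. Suppose not. Then $\operatorname{bad}(Z)\le1/25$, so $Z$ agrees with some $\tilde\zeta$ on $9/10$ of all points. Consider an equation $j$ that $\zeta$ violates, so that $S_j^*(\emptyset)\ne b_j$.

If the bundle $(j,x)$ is satisfied and $Z(x)=\tilde\zeta(x)$, then $S_j$ and $S_j^*$ differ at $\emptyset$ and agree at $x$. For some $i$, therefore, $S_j(x_{<i},\cdot)$ and $S_j^*(x_{<i},\cdot)$ are distinct polynomials of degree at most two that agree at $x_i$. For uniform $x$ this has probability at most $2\ell/q\le0.02$. So at least a fraction $0.88/8$ of all bundles is violated, a contradiction.

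Finally, expand everything in the basis $1,\xi,\dots,\xi^{r-1}$. Each equation becomes $r$ equations over $\mathbb Z_Q$. Representing coefficients in $\{1,\dots,Q\}$ and repeating variables, write each of them as $z_{v_1}+\dots+z_{v_a}=b$ with $2\le a\le4rQ$. Using new variables $y_0,\dots,y_{a-1}$, replace it by

$$y_i-y_{i-1}+z_{v_i}=0\quad(1\le i<a),\qquad y_0-y_{a-1}+z_{v_a}=b .$$

These equations sum to the original one, and they can all be satisfied whenever it holds. This proves the first assertion.

A bundle produces $O(\ell qr^2Q)$ equations. In the unsatisfiable case the violated fraction is thus $\Omega(1/(\ell^2qr^2Q))$, which exceeds $\sigma$ for large $N$. The total number of equations is $2^{O(\log^2N\log\log N)}$. □

## 3 Box averages and elements of order two

Let $X$ be a finite abelian group, and let $F:X\to\mathbb C$ be *unimodular*, that is, $|F|\equiv1$. Put $\partial_hF(x)=F(x+h)\overline{F(x)}$. For subgroups $K_1,\dots,K_d$ of $X$ define

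$$\Box(F;K_1,\dots,K_d)=\mathbb E_{x\in X,\;h_i\in K_i}\;\partial_{h_1}\cdots\partial_{h_d}F(x).$$

Write $\Box_d(F)$ if all $K_i$ equal $X$. This is the $2^d$th power of the Gowers norm $\|F\|_{U^d}$.

The operators $\partial_h$ commute, and $\Box(F;K)=\mathbb E_x|\mathbb E_{h\in K}F(x+h)|^2$. Hence box averages are symmetric in the subgroups, lie in $[0,1]$, and do not decrease when a subgroup is replaced by a smaller one. With $\hat F(\eta)=\mathbb E_xF(x)\overline{\eta(x)}$ for a character $\eta$, we have

$$\sum_\eta|\hat F(\eta)|^2=1,\qquad \Box_2(F)=\sum_\eta|\hat F(\eta)|^4\le\max_\eta|\hat F(\eta)|^2. \tag{2}$$

We use two standard facts. First, let $b_1,\dots,b_d$ be functions on $X^d$ bounded by 1 in modulus, where $b_l$ does not depend on the $l$th argument. Then $d$ applications of the Cauchy–Schwarz inequality give

$$\Big|\mathbb E_{x_1,\dots,x_d}F(x_1+\dots+x_d)\prod_lb_l(x_1,\dots,x_d)\Big|^{2^d}\le\Box_d(F); \tag{3}$$

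see [BNS92] and [TV06, Section 11.1].

Second, the Balog–Szemerédi–Gowers theorem and the Plünnecke–Ruzsa inequality [TV06, Sections 2.5 and 6.5] yield an absolute constant $C_0$ with the following property. Let $0<\gamma\le1/2$, and let $\Gamma$ be a nonempty finite subset of an abelian group with at least $\gamma|\Gamma|^3$ solutions of $u_1-u_2=u_3-u_4$. Then some $\Gamma_1\subset\Gamma$ satisfies

$$|\Gamma_1|\ge\gamma^{C_0}|\Gamma|,\qquad|\Gamma_1+\Gamma_1+\Gamma_1|\le\gamma^{-C_0}|\Gamma_1|. \tag{4}$$

The next lemma replaces two copies of a subgroup $K$ by one copy of $2K=\{2x:x\in K\}$. Up to the use of (4), its proof follows Gowers [Gow98]. For a related use of doubling and 2-torsion see [GMT25].

**Lemma 3.1.** *There is an absolute constant $C\ge2$ such that, for all unimodular $F$ and all subgroups $H\subset K\subset X$ with $2H=\{0\}$,*

$$\Box(F;H,2K)\ \ge\ \big(\tfrac12\,\Box(F;H,K,K)\big)^C .$$

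*Proof.* Both box averages are means over the cosets of $K$. By convexity we may therefore assume $X=K$. Put $\delta=\frac12\Box(F;H,K,K)$, and assume $\delta>0$.

Write the dual group $\hat K$ additively. For $u=(h,\eta)\in H\times\hat K$ let

$$F_u(x)=F(x+h)\overline{\eta(x)},\qquad\nu(u)=|\langle F_u,F\rangle|^2=|\widehat{\partial_hF}(\eta)|^2 ,$$

where inner products are normalized. Then $0\le\nu\le1$ and $\sum_u\nu(u)=|H|$. By (2), we have $\mathbb E_h\max_\eta\nu(h,\eta)\ge2\delta$. So there is a set $\Gamma\subset H\times\hat K$ with $|\Gamma|\ge\delta|H|$ whose elements have distinct first coordinates and satisfy $\nu(u)\ge\delta$.

The unit vectors $\Pi_u=F_u\otimes\overline{F_u}$ satisfy $\langle\Pi_u,\Pi_{u'}\rangle=\nu(u-u')$. For every nonempty $\Gamma'\subset\Gamma$ it follows that

$$\mathbb E_{u,u'\in\Gamma'}\,\nu(u-u')=\big\|\mathbb E_{u\in\Gamma'}\Pi_u\big\|^2\ge\big\langle\mathbb E_{u\in\Gamma'}\Pi_u,\Pi_0\big\rangle^2\ge\delta^2. \tag{5}$$

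Let $r(w)$ count the representations $w=u-u'$ with $u,u'\in\Gamma$. By (5) and the Cauchy–Schwarz inequality,

$$\delta^4|\Gamma|^4\le\Big(\sum_wr(w)\nu(w)\Big)^2\le|H|\sum_wr(w)^2 .$$

Thus $\sum_wr(w)^2\ge\delta^5|\Gamma|^3$. Take $\Gamma_1$ as in (4), with $\gamma=\delta^5$.

Since $2H=\{0\}$, the set $\Delta=\{2u:u\in\Gamma_1\}$ lies in $\{0\}\times\hat K$. The first coordinates in $\Gamma_1$ are distinct, so

$$|\Gamma_1|\,|\Delta|=|\Gamma_1+\Delta|\le|\Gamma_1+\Gamma_1+\Gamma_1|\le\delta^{-5C_0}|\Gamma_1| .$$

Hence $2u$ is constant on a set $\Gamma_2\subset\Gamma_1$ with $|\Gamma_2|\ge\delta^{10C_0+1}|H|$. Every difference $w$ of two elements of $\Gamma_2$ satisfies $2w=0$ and has at most $|\Gamma_2|$ such representations. Applying (5) to $\Gamma_2$, we get

$$\sum_{w:\,2w=0}\nu(w)\ge\delta^2|\Gamma_2|\ge\delta^{10C_0+3}|H| .$$

On the other hand,

$$\Box(F;H,2K)=\mathbb E_{h\in H}\sum_\eta\nu(h,\eta)\,\mathbb E_{x\in K}\,\eta(2x)=\frac1{|H|}\sum_{w:\,2w=0}\nu(w).$$

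So $C=10C_0+3$ has the required property. □

**Theorem 3.2.** *Let $Q=2^m$ with $m\ge2$, and let $D=Q/2+1$. Let $X$ be a finite power of $\mathbb Z_Q$, and let $H=(Q/2)X$. Then every unimodular $F$ on $X$ satisfies*

$$\Box_D(F)\le4\,\Box(F;H,H)^{C^{-D}} .$$

*Proof.* Replace one of the $D$ copies of $X$ by $H$. This does not decrease the box average, and $2^{m-1}$ copies of $X$ remain. Merge them in pairs into $2^{m-2}$ copies of $2X$, merge these into $2^{m-3}$ copies of $4X$, and continue. After $D-2$ merges a single copy of $2^{m-1}X=H$ remains beside the first copy of $H$.

Each subgroup that is merged contains $H$. So at each merge we may fix the increments in all other directions, apply Lemma 3.1 to the corresponding derivative of $F$, and average using convexity. The box averages $\beta$ before and $\beta'$ after the merge satisfy $\beta'\ge(\beta/2)^C$, and hence $\beta'/4\ge(\beta/4)^C$. Iteration gives the assertion. □

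## 4 From linear equations to stable sets

Fix $Q=2^m$ with $m\ge2$, and put $\omega=\exp(2\pi\mathrm i/Q)$. Let $\mathcal E$ and $\sigma$ be as in Theorem 2.3. Write an equation $e$ as $h_e(z)=b_e$, and identify the linear forms in its three variables with $\mathbb Z_Q^3$.

Every nonzero multiple of $h_e$ involves all three variables. So each class of forms modulo $h_e$ contains at most one multiple of a single variable, the zero form included. Choose a representative of each class, taking this form whenever it exists.

Let $k\in\mathbb N$, $X=(\mathbb Z_Q^3)^k$ and $H=(Q/2)X$. For $U=(e_1,\dots,e_k)\in\mathcal E^k$ and $x\in X$, read the block $x_i$ as a form in the variables of $e_i$. It can be written uniquely as $x_i=\bar x_i+\mu_ih_{e_i}$, with $\bar x_i$ a representative. A *table* is a map $A$ from $k$-tuples of linear forms in the variables of $\mathcal E$ to $\mathbb Z_Q$. We set

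$$A_U(x)=A(\bar x_1,\dots,\bar x_k)+\sum_i\mu_ib_{e_i}.$$

This is the usual folding, and it has three properties.

* **(a)** Adding $\mu h_{e_i}$ to $x_i$ adds $\mu b_{e_i}$ to $A_U(x)$.
* **(b)** If $x_i$ is a multiple of a single variable, then $A_U(x)$ depends on $(e_i,x_i)$ only through this linear form.
* **(c)** If $z$ satisfies $e_1,\dots,e_k$ and $A(\bar x_1,\dots,\bar x_k)=\sum_i\bar x_i(z)+a$ for a constant $a$, then $A_U(x)=\sum_ix_i(z)+a$.

The next proof uses Fourier decoding as in [Kho01], together with a random restriction similar to the smoothing in [KMS17].

**Lemma 4.1.** *Let $\varphi$ be unsatisfiable, let $A$ be a table, let $c$ be odd, and put $F_U=\omega^{cA_U}$. For uniform $U\in\mathcal E^k$,*

$$\mathbb E_U\,\Box(F_U;H,H)\le\exp\Big(-\frac{\sigma^2k}{576\,Q^3}\Big).$$

*Proof.* Consider the following projection game. One player receives a random equation and names a solution of it modulo 2. The other receives a random variable of that equation and must name the same value for it. The game has value at most $1-\sigma/3$. By (1), its $j$-fold repetition has value at most $(1-\sigma^2/144)^j$.

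For $y\in X$ define $\Phi_{U,y}(x)=F_U(y+(Q/2)x)$ on $(\mathbb F_2^3)^k$. Let $a=a(U,y)\in(\mathbb F_2^3)^k$ index a Fourier coefficient of $\Phi_{U,y}$ of largest modulus. By (2), with $y$ uniform,

$$\mathbb E_U\Box(F_U;H,H)\le\mathbb E_{U,y}|\hat\Phi_{U,y}(a)|^2 .$$

We have $(Q/2)(1,1,1)=(Q/2)h_{e_i}$, and $c$ is odd. By (a), adding $(1,1,1)$ to $x_i$ therefore multiplies $\Phi_{U,y}(x)$ by $(-1)^{b_{e_i}}$. As $\hat\Phi_{U,y}(a)\ne0$, each block $a_i$ solves $e_i$ modulo 2.

Let $\kappa_1$ be the distribution on $\mathbb F_2^3$ that puts a uniform bit in a uniform position and zeros elsewhere. Its atoms have mass at most $1/2$. The uniform distribution thus equals $\frac14\kappa_1+\frac34\kappa_0$ for some distribution $\kappa_0$.

Given $y$, we can now sample a uniform $x$ as follows. Put each $i$ with $y_i=0$ into a set $S$, independently with probability $1/4$. For $i\in S$, choose a uniform variable $v_i$ of $e_i$ and a uniform bit $t_i$, and let $x_i=t_iz_{v_i}$. For $i\notin S$, draw $x_i$ from $\kappa_0$ if $y_i=0$, and uniformly otherwise.

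With all other choices fixed, $\Phi_{U,y}(x)$ is a unimodular function $\Psi$ of $t\in\mathbb F_2^S$. Write $a|_v=(a_i(v_i))_{i\in S}$. Averaging over $t$ first and using convexity gives

$$|\hat\Phi_{U,y}(a)|^2\le\mathbb E_{S,\,v,\,(x_i)_{i\notin S}}\,|\hat\Psi(a|_v)|^2 .$$

Fix $y$, $S$ and $(e_i,x_i)_{i\notin S}$. The pairs $(e_i,v_i)$ with $i\in S$ are then independent questions of the game. By (b), $\Psi$ depends on them only through $v$. Let the first player answer $(a_i)_{i\in S}$. Let the second answer $a'\in\mathbb F_2^S$ with probability $|\hat\Psi(a')|^2$. They win with probability $\mathbb E|\hat\Psi(a|_v)|^2$, so this mean is at most $(1-\sigma^2/144)^{|S|}$.

For uniform $y$, each $i$ belongs to $S$ independently with probability $1/(4Q^3)$. Averaging over $S$ yields the bound $(1-\sigma^2/(576Q^3))^k$. □

We now define the graph. Let $f\ge2$ be an integer, and put

$$D=Q/2+1,\qquad J=\{1,\dots,f\}^D,\qquad s=|J|=f^D,\qquad k=s\,\big\lceil576\,Q^3(2C)^D\sigma^{-2}\big\rceil .$$

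A *test* $\tau$ consists of a tuple $U\in\mathcal E^k$ and points $x^{l,i}\in X$ for $1\le l\le D$ and $1\le i\le f$. For $j\in J$ put $x^j=\sum_lx^{l,j_l}$. Let $\mathcal C\subset\mathbb Z_Q^J$ be the subgroup of all vectors of the form $(\sum_la_{l,j_l})_{j\in J}$ with $a_{l,i}\in\mathbb Z_Q$. Then $|\mathcal C|\le Q^{fD}$.

The vertices of $G$ are the pairs $(\tau,w)$ of a test and a vector $w\in\mathcal C$. Consider $s$ unknown tables $A^j$, one for each $j\in J$. The vertex $(\tau,w)$ demands that

$$A^j_U(x^j)=w_j\qquad\text{for all } j\in J,$$

which prescribes exactly one entry of each table. Two vertices are adjacent if they prescribe different values for the same entry of the same table. Let $\mathbf 1$ denote the all-ones vector.

**Theorem 4.2.** *Let $N$ be sufficiently large, $Q\le\log N$ and $k\le N/2$. Put $\lambda=\frac12Q^{-fD}$. The graph $G$ can be constructed in time $n^{O(1)}+2^{O(\log^3N)}$, and its number $n$ of vertices satisfies*

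$$s\le\log n\le s\,fB^D(\log N)^{19} \tag{6}$$

*for an absolute constant $B$. Moreover,*

1. *if $\varphi$ is satisfiable, then $\lambda\mathbf 1\in P_{\mathcal S}(G)$ and $\chi(G)\le(2+\ln n)/\lambda$;*
2. *if $\varphi$ is unsatisfiable, then $\alpha(G)\le5\cdot2^{-s}n$.*

*Proof.* We have $n=|\mathcal E|^kQ^{3kfD}|\mathcal C|$. Hence $s\le\log n\le k(\log^3N+4fDm)$, which gives (6). Adjacency is checked directly from the definition.

Let $\varphi$ be satisfiable. Draw $z$ as in Theorem 2.3, and independently draw a uniform $w^0\in\mathcal C$. Define the tables

$$A^j(\bar x_1,\dots,\bar x_k)=\sum_i\bar x_i(z)+w^0_j .$$

The vertices whose demands are met form a stable set. Fix a vertex $(\tau,w)$. With probability at least $1-k/N\ge1/2$, the assignment $z$ satisfies all equations in $U$. In that case (c) shows that $(A^j_U(x^j))_j$ is the sum of $w^0$ and an element of $\mathcal C$ determined by $\tau$ and $z$. It is therefore uniform on $\mathcal C$.

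So every vertex lies in the random stable set with probability at least $\lambda$. Since $P_{\mathcal S}(G)$ is down-monotone, it contains $\lambda\mathbf 1$. Also, $\lceil(1+\ln n)/\lambda\rceil$ independent samples cover all vertices with positive probability, which bounds $\chi(G)$.

Now let $\varphi$ be unsatisfiable. The demands of a maximum stable set are consistent, so some tables $A^j$ meet all of them. Put $W(\tau)=(A^j_U(x^j))_{j\in J}$. Each vertex $(\tau,w)$ of the set has $W(\tau)=w$. By Fourier inversion,

$$\frac{\alpha(G)}n\le\max_{w\in\mathcal C}\Pr_\tau[W(\tau)=w]\le\mathbb E_{c\in\mathbb Z_Q^J}\big|\mathbb E_\tau\,\omega^{c^TW(\tau)}\big| .$$

The vectors $c$ with only even entries contribute at most $2^{-s}$.

Suppose that $c_j$ is odd, and put $F_U=\omega^{c_jA^j_U}$. Following [HW03] and [ST06], fix $U$ and all $x^{l,i}$ with $i\ne j_l$. The $D$ points $x^{1,j_1},\dots,x^{D,j_D}$ remain free. The factor of $\omega^{c^TW(\tau)}$ with index $j$ is $F_U$ evaluated at their sum. Every other factor is independent of at least one of them. By (3), Theorem 3.2, concavity and Lemma 4.1,

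$$\big|\mathbb E_\tau\,\omega^{c^TW(\tau)}\big|\le\mathbb E_U\big[\Box_D(F_U)^{2^{-D}}\big]\le4\big(\mathbb E_U\Box(F_U;H,H)\big)^{(2C)^{-D}}\le4\exp(-s).$$

Altogether $\alpha(G)/n\le2^{-s}+4\exp(-s)\le5\cdot2^{-s}$. □

## 5 Colorings and the rank of tractable relaxations

It remains to choose $f$ and $Q$.

*Proof of Theorem 1.1.* Fix an integer $f\ge2$ with $f^{\epsilon/2}\ge B$. Let $m\ge2$ be least such that $D=2^{m-1}+1$ satisfies

$$f^{\epsilon D/2}\ge f(\log N)^{19}.$$

Then $D=O_\epsilon(\log\log N)$, and $s$ and $k$ are polylogarithmic in $N$. So Theorem 4.2 applies for large $N$. By (6) we have $s\le\log n\le s^{1+\epsilon}$, and the running time is quasi-polynomial.

Since $Q\le2D$ and $D\le\log s\le\log\log n$,

$$\log(1/\lambda)=O_\epsilon(\log\log n\cdot\log\log\log n). \tag{7}$$

This gives the bound on $\chi(G)$. For large $N$ we also have $s\ge(\log n)^{1/(1+\epsilon)}\ge(\log n)^{1-\epsilon}+3$, which gives the bound on $\alpha(G)$. □

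*Proof of Theorem 1.3.* Let $P$ be a standard relaxation for the graph of Theorem 4.2, with finite rank $p=g(P)$. Its integral points are incidence vectors of stable sets, so $\|x\|_p^p\le\alpha(G)$ for all $x\in P$.

If $\varphi$ is satisfiable, then $\lambda\mathbf 1\in P$. If $\varphi$ is unsatisfiable and $\lambda\mathbf 1\in P$, then $n\lambda^p\le5\cdot2^{-s}n$, and hence

$$p>\frac{s-3}{\log(1/\lambda)} . \tag{8}$$

Consequently, whenever $\rho(n)$ is at most the right-hand side of (8), the single question whether $\lambda\mathbf 1\in P(G)$ decides the satisfiability of $\varphi$.

For the first assertion we may assume $\epsilon<1$. Take the parameters of the preceding proof with $\epsilon/2$ in place of $\epsilon$. By (7), the right-hand side of (8) exceeds $(\log n)^{1-\epsilon}$ for large $N$. A polynomial-time membership algorithm would thus put 3-SAT into $\mathbb{QP}$.

For the second assertion, let $m\ge2$ be least with $D=2^{m-1}+1\ge\log\log N$, and take $f=2^D$. Then $s=2^{D^2}$ and $k=2^{O((\log\log N)^2)}$, so Theorem 4.2 applies for large $N$. By (6) and the definition of $\lambda$,

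$$D\le\sqrt{\log\log n},\qquad\log n\le s\,2^{O(D)},\qquad\log(1/\lambda)\le2^{O(D)} .$$

The right-hand side of (8) is therefore at least $(\log n)/2^{c\sqrt{\log\log n}}$ for an absolute constant $c$. Since $\log n=(\log N)^{O(\log\log N)}$, we would decide 3-SAT in time $2^{(\log N)^{O(\log\log N)}}$.

A separation algorithm decides membership, so both assertions cover separation as well. □

Whether every tractable relaxation has rank $\Omega(\log n)$ remains open. By the argument leading to (8), this would follow if it were hard, for some fixed $K$ and $\delta>0$, to distinguish $\chi(G)\le K$ from $\alpha(G)\le n^{1-\delta}$.
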